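# The Darboux Property for Lower and Upper Subgradients and Its Failure in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic/limiting subdifferential of a Lipschitzian function is often disconnected, and in the simplest examples its gaps are bridged by *upper* subgradients. We ask whether the lower and upper basic subgradients of a locally Lipschitzian function at a point always form a *connected* set. We prove that they do in the plane and, more generally, that all two-dimensional projections of this set are connected in every Asplund space. In $\mathbb R^n$ the set itself is connected if at each nearby point the function has a lower Fréchet subgradient, an upper one, or directional derivatives. Without such an assumption connectedness fails for every $n\ge3$, where any nonempty compact set occurs as an isolated part. As an application, consider a closed convex constraint set in $\mathbb R^n$ whose normal cone has interior points. A nondegenerate form of the lower subdifferential optimality condition implies the upper condition and local optimality, for all Lipschitzian costs, exactly when the constraint set has dimension at most two.

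**Mathematics Subject Classifications (2020):** 49J52, 26B05, 90C46.

**Key words:** variational analysis, lower and upper subgradients, symmetric subdifferential, Darboux property, optimality conditions.

## 1 Introduction

This paper studies how the lower and upper subgradients of a function are positioned relative to each other. The question arises from the problem

$$\text{minimize }\varphi(x)\ \text{ subject to }x\in\Omega, \tag{1.1}$$

where $\Omega$ is a closed subset of an Asplund space $X$ and $\varphi$ is locally Lipschitzian. Mordukhovich [9, Theorem 3.1] compares two necessary conditions for a local minimizer $\bar x$, the *lower* one

$$\partial\varphi(\bar x)\cap\big(-N(\bar x;\Omega)\big)\ne\emptyset \tag{1.2}$$

and the *upper* one

$$\widehat\partial^+\varphi(\bar x)\subset-N(\bar x;\Omega). \tag{1.3}$$

Here $N$ is the basic normal cone, and the subdifferentials are recalled in Section 2. His example separating the two conditions is $\varphi(x)=-|x|$ on $\Omega=[-1,0]$. The nonoptimal point $\bar x=0$ passes the lower test because $\partial\varphi(0)=\{-1,1\}$ has one piece inside the cone $-N(0;\Omega)$, although the other piece lies outside. The upper subgradients fill the interval $[-1,1]$, and so they join the two pieces across the boundary of the cone.

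Do upper subgradients always bridge the gaps between lower ones? More precisely, is the *symmetric subdifferential*

$$\partial^0\varphi(\bar x):=\partial\varphi(\bar x)\cup\partial^+\varphi(\bar x) \tag{1.4}$$

of a locally Lipschitzian function always connected?

The answer changes between dimensions two and three. We prove that the set

$$\big\{(\langle x^*,h_1\rangle,\dots,\langle x^*,h_n\rangle)\ \big|\ x^*\in\partial^0\varphi(\bar x)\big\},\qquad h_1,\dots,h_n\in X, \tag{1.5}$$

is always connected when $n\le2$. It is connected for every $n$ if at each point near $\bar x$ the function has a lower or an upper Fréchet subgradient or is directionally differentiable. For general Lipschitzian functions of three or more variables, any nonempty compact set can be an isolated part of (1.4). These results determine when (1.2) implies (1.3) and local optimality for convex $\Omega\subset\mathbb R^n$, provided that (1.4) avoids the boundary of $-N(\bar x;\Omega)$.

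We have not found this question in the literature, but two special cases follow from known results. Connectedness of (1.5) for $n=1$ is a consequence of the Kruger–Mordukhovich mean value theorem; see [10, Theorem 3.47] and [12, Theorem 10.48]. For everywhere Fréchet differentiable functions, Malý's Darboux theorem [7] says that the derivative maps convex bodies onto connected sets. This makes (1.4) connected for differentiable Lipschitzian functions on $\mathbb R^n$, and Daniilidis, Deville and Tapia-García [2] realize every compact connected set with nonempty interior in this way. Disconnectedness of limiting derivatives of vector-valued mappings is studied in [1]. Outside the Lipschitzian class, Tran and Yu [13] construct a function of two variables whose lower and upper Fréchet subdifferentials have disjoint closed graphs.

Several ideas in our proofs have antecedents. Curves that separate gradient values are used for planar differential inclusions in [4, 5], and related localization arguments for planar elliptic equations appear in [3, 6]. The counting argument in Section 3 is in the spirit of Moore's triod theorem [8] and of the description of level sets of Lipschitz quotients in [11]. Section 4 adapts Malý's combination of Baire category with a touching ball.

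Section 2 collects definitions and reduces the problem to finite dimensions. Sections 3 and 4 prove the positive results, and Section 5 constructs the counterexamples. Section 6 returns to optimality conditions.

We write $B_r(x)$ for open balls, $\mathbb B$ for the closed unit ball, and $\mathbb S$ for the unit circle. The space $\mathbb R^n$ carries the Euclidean norm $\|\cdot\|$, while $\|\cdot\|_1$ is the sum norm and $\mathcal H^k$ is the Hausdorff measure. A *continuum* is a nonempty compact connected set. For a function $f$ and $p\in\mathbb R^n$ we put $f_p:=f-\langle p,\cdot\rangle$.

## 2 Preliminaries

For $\varepsilon\ge0$ and a function $\varphi$ finite at $x$, define the closed convex sets

$$\widehat\partial_\varepsilon\varphi(x):=\Big\{x^*\in X^*\ \Big|\ \liminf_{y\to x}\frac{\varphi(y)-\varphi(x)-\langle x^*,y-x\rangle}{\|y-x\|}\ge-\varepsilon\Big\},\qquad \widehat\partial^+_\varepsilon\varphi(x):=-\widehat\partial_\varepsilon(-\varphi)(x).$$

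For $\varepsilon=0$ we omit the index and obtain the *lower* and *upper Fréchet subdifferentials*. If $X$ is Asplund and $\varphi$ is continuous, the *basic subdifferential* $\partial\varphi(\bar x)$ consists of the weak\* limits of sequences $x_k^*\in\widehat\partial\varphi(x_k)$ with $x_k\to\bar x$. Its upper counterpart is $\partial^+\varphi(\bar x):=-\partial(-\varphi)(\bar x)$.

For a continuous function $f$ on a nonempty open set $U\subset\mathbb R^n$, put

$$R(f;U):=\bigcup_{x\in U}\big[\widehat\partial f(x)\cup\widehat\partial^+f(x)\big].$$

This set is nonempty, since $f+k\|\cdot-x\|^2$ has a local minimizer near any given $x\in U$ when $k$ is large. Directly from the definitions,

$$\partial^0f(\bar x)=\bigcap_{r>0}\operatorname{cl}R(f;B_r(\bar x)). \tag{2.1}$$

The first lemma is the standard stability argument of viscosity theory.

**Lemma 2.1 (stability of subgradients).** *Let continuous functions $g_k$ converge to $f$ uniformly near $x\in\mathbb R^n$, and let $p\in\widehat\partial_\varepsilon f(x)$. Then there are $x_k\to x$ and $p_k\in\widehat\partial g_k(x_k)$ with $\limsup\|p_k-p\|\le\varepsilon$. In particular, $\operatorname{dist}(p;R(f;U))\le\varepsilon$ for every open neighborhood $U$ of $x$. The same holds for upper subgradients.*

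**Proof.** If $\varepsilon'>\varepsilon$, then $x$ is a strict local minimizer of $f_p+\varepsilon'\|\cdot-x\|$. Hence, for large $k$, the functions

$$g_k-\langle p,\cdot\rangle+\varepsilon'\big(\|\cdot-x\|^2+1/k\big)^{1/2}$$

have local minimizers $x_k\to x$. The Fermat rule gives $p_k\in\widehat\partial g_k(x_k)$ with $\|p_k-p\|\le\varepsilon'$. Now let $\varepsilon'\downarrow\varepsilon$ by a diagonal procedure. The remaining assertions follow by taking $g_k=f$ and by changing signs. $\square$

We use two facts about Asplund spaces. Bounded sequences in $X^*$ have weak\* convergent subsequences. Also, the *fuzzy sum rule* [10, Theorem 2.33] holds: if $\varphi_1$ is Lipschitzian and $\varphi_2$ is lower semicontinuous around $x$, and $\varepsilon>0$, then each element of $\widehat\partial(\varphi_1+\varphi_2)(x)$ lies within $\varepsilon$ of $\widehat\partial\varphi_1(x_1)+\widehat\partial\varphi_2(x_2)$ for some $x_1,x_2\in B_\varepsilon(x)$.

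Observe that (1.5) equals $H^*\partial^0\varphi(\bar x)$ for the operator $Hu:=\sum u_ih_i$.

**Lemma 2.2 (reduction to slices).** *Let $X$ be Asplund, let $\varphi$ be Lipschitzian around $\bar x$, and let $H\colon\mathbb R^n\to X$ be linear. Suppose that the sets*

$$R_r(x):=\operatorname{cl}R\big(\varphi(x+H\,\cdot);B_r(0)\big),\qquad x\in B_r(\bar x),$$

*are connected for all small $r>0$. Then $H^*\partial^0\varphi(\bar x)$ is a continuum.*

**Proof.** By Lemma 2.1, the multifunction $R_r$ is lower semicontinuous on the connected set $B_r(\bar x)$. Its values are nonempty and connected, and therefore its image is connected. The closure $S_r$ of this bounded image is a continuum, and so is the nested intersection $S:=\bigcap_rS_r$. We show that $S=H^*\partial^0\varphi(\bar x)$.

If $x^*$ is a lower or upper Fréchet subgradient of $\varphi$ at $x$, then $H^*x^*\in R_r(x)$. This gives $H^*\partial^0\varphi(\bar x)\subset S$.

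Conversely, let $p\in S$. After a possible change of sign, there are $x_k\to\bar x$ and lower Fréchet subgradients $p_k\to p$ of $\varphi(x_k+H\,\cdot)$ at $0$. Each $p_k$ vanishes on $\ker H$, so $p_k=H^*z_k^*$ for some $z_k^*\in X^*$. Then $z_k^*$ is a Fréchet subgradient at $x_k$ of the sum of $\varphi$ and the indicator function of $x_k+H\mathbb R^n$. The fuzzy sum rule gives $y_k\to\bar x$ and $y_k^*\in\widehat\partial\varphi(y_k)$ with $H^*y_k^*-p_k\to0$. A subsequence of the bounded sequence $y_k^*$ converges weak\* to some $x^*\in\partial\varphi(\bar x)$, and $H^*x^*=p$. $\square$

## 3 Connectedness in Two Directions

The main result of this section requires only continuity. When $p$ is away from all subgradients, the function $f_p$ can be both increased and decreased along continua issuing from any point. We count how often these continua turn around the point as $p$ runs along a loop.

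**Theorem 3.1 (Darboux property in the plane).** *Let $f$ be continuous on a connected open set $U\subset\mathbb R^2$.*

(i) *Every loop that misses $\operatorname{cl}R(f;U)$ has the same winding number about all points of this set.*

(ii) *No nonempty proper subset of $\operatorname{cl}R(f;U)$ is both compact and relatively open. In particular, $\operatorname{cl}R(f;U)$ is connected if $f$ is Lipschitzian.*

**Proof.** To prove (i), fix such a loop $\gamma\colon\mathbb S\to\mathbb R^2$ with image $\Gamma$, and choose $c>0$ so that

$$\|q-p\|>2c\quad\text{for all }q\in R(f;U),\ p\in\Gamma. \tag{3.1}$$

For $q\notin\Gamma$, the winding number $\operatorname{ind}(q)$ is the degree of the map $(q-\gamma)/\|q-\gamma\|$. It is locally constant in $q$. The set $U$ is connected, and the sets $R(f;B)$ of two overlapping open discs intersect. It therefore suffices to show that $\operatorname{ind}$ is constant on $R(f;B)$ whenever $B=B_r(x_0)$ and $B_{2r}(x_0)\subset U$.

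*Step 1: continua of ascent and descent.* For $\lambda=(x,\rho)\in\Lambda:=B\times(0,r)$ and $p\in\Gamma$, let $C^\pm(\lambda,p)$ be the component containing $0$ of the compact set

$$M^\pm:=\big\{v\in\mathbb B\ \big|\ \pm[f_p(x+\rho v)-f_p(x)]\ge c\rho\|v\|\big\}.$$

Put $A^\pm(\lambda,p):=C^\pm(\lambda,p)\cap\mathbb S$. These two compact sets are disjoint. They depend upper semicontinuously on $(\lambda,p)$, because a Hausdorff limit of continua is a continuum and the defining inequalities pass to the limit.

They are also nonempty. Indeed, suppose that $C^+$ misses $\mathbb S$. Then $M^+$ has a compact, relatively open subset that contains $0$ and misses $\mathbb S$. A maximizer $v$ of $f_p(x+\rho\,\cdot)-c\rho\|\cdot\|$ over this subset is an unconstrained local maximizer. Hence $p\in\widehat\partial_c^+f(x+\rho v)$, which contradicts Lemma 2.1 and (3.1). The argument for $C^-$ is symmetric.

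*Step 2: the rotation number.* Call $(\lambda,p)$ *unlinked* if $A^+$ and $A^-$ lie in two disjoint closed arcs of $\mathbb S$. If the pair is not unlinked, then $A^+$ meets two components of $\mathbb S\setminus A^-$. In that case there are four points of $\mathbb S$ that belong, in cyclic order, alternately to $A^+$ and $A^-$.

For an unlinked pair, let $J(\lambda,p)$ be the unique component of $\mathbb S\setminus(A^+\cup A^-)$ that runs counterclockwise from a point of $A^-$ to a point of $A^+$. Given a compact subarc $T\subset J(\lambda,p)$, Step 1 shows that all nearby pairs $(\lambda',p')$ are unlinked and satisfy $T\subset J(\lambda',p')$. Since $\Gamma$ is compact, the set

$$\Lambda_0:=\{\lambda\in\Lambda\mid(\lambda,p)\text{ is unlinked for all }p\in\Gamma\}$$

is open. Moreover, $J$ has constant selections locally on $\Lambda_0\times\Gamma$. Averaging their angles within the arc $J$ by a partition of unity, we obtain a continuous selection $\theta(\lambda,p)\in J(\lambda,p)$. The integer

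$$W(\lambda):=\deg\theta(\lambda,\gamma(\cdot))$$

is locally constant on $\Lambda_0$.

*Step 3: the exceptional set is countable.* Let $\Sigma$ consist of those $x\in B$ for which $(x,\rho)\notin\Lambda_0$ for some $\rho\in(0,r)$. Given $x\in\Sigma$, choose corresponding $\rho$ and $p$ and four alternating points. Take $q\in\mathbb Q^2$ with $\|q-p\|<c$. Then $\pm[f_q-f_q(x)]>0$ on $(x+\rho C^\pm)\setminus\{x\}$.

Enclose $x+\rho\mathbb B$ in a slightly larger closed disc $D\subset U$ with rational center and radius. Prolong the continua $x+\rho C^\pm$ from the four points to the boundary of $D$ along rays from $x$. If $D$ is close enough to $x+\rho\mathbb B$, the resulting continua $E^\pm\subset D$ still satisfy

$$\pm[f_q(y)-f_q(x)]>0\quad\text{for }y\in E^\pm\setminus\{x\}. \tag{3.2}$$

Choose disjoint boundary arcs $T_1,\dots,T_4$ of $D$, in cyclic order and with rational angular endpoints, such that $E^+$ meets $T_1$ and $T_3$ while $E^-$ meets $T_2$ and $T_4$.

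There are only countably many possible data $(q,D,T_1,\dots,T_4)$. Suppose that $x$ and $x'$ have the same data, with $f_q(x)\le f_q(x')$. Two continua in a disc that join interlaced pairs of boundary points must intersect. Thus the continuum $E^-$ of $x$ meets the continuum $E^+$ of $x'$ at some point $y$, and

$$f_q(y)\le f_q(x)\le f_q(x')\le f_q(y).$$

By (3.2) we get $x=y=x'$. Hence $\Sigma$ is countable. Consequently $(B\setminus\Sigma)\times(0,r)$ is a connected subset of $\Lambda_0$, and $W$ takes a single value $W_0$ on it.

*Step 4: subgradients at points outside $\Sigma$.* Let $x\in B\setminus\Sigma$ and $q\in\widehat\partial f(x)$. Choose $\rho\in(0,r)$ so that $f_q(y)\ge f_q(x)-c\|y-x\|$ on $x+\rho\mathbb B$. For $p\in\Gamma$ put $e(p):=(q-p)/\|q-p\|$. By (3.1),

$$f_p(x+se(p))-f_p(x)\ge(\|q-p\|-c)s\ge cs,\qquad 0\le s\le\rho.$$

Thus $e(p)\in A^+(\lambda,p)$ for $\lambda=(x,\rho)$, and so $e(p)\ne\theta(\lambda,p)$. Two continuous maps of the circle into itself that never coincide have the same degree. Therefore $\operatorname{ind}(q)=W_0$. If $q\in\widehat\partial^+f(x)$, then similarly $-e(p)\in A^-(\lambda,p)$, with the same conclusion.

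*Step 5: all remaining subgradients.* Let $G$ be the set of lower Fréchet subgradients of $f$ at points of $B$, and let $q_0\in G$. The segment from $q_0$ to a nearest point of $\Gamma$ starts in $G$ and ends outside $G$. It therefore contains points $q\in G$ and $q'\notin G$ with $\|q-q'\|<c/2$. Clearly $\operatorname{ind}(q)=\operatorname{ind}(q_0)$.

Take $x\in B$ with $q\in\widehat\partial f(x)$. Choose $\tau>0$ such that $x+\tau\mathbb B\subset B$ and $f_{q'}(y)\ge f_{q'}(x)-\frac c2\|y-x\|$ on this disc. The function

$$\mu(t):=\min\{f_{q'}(y)\mid\|y-x\|\le t\},\qquad 0\le t\le\tau,$$

is nonincreasing, with $\mu(0)-\mu(\tau)\le c\tau/2$. Hence $\mu'(t)$ exists and $|\mu'(t)|\le c$ for uncountably many $t\in(0,\tau)$.

Since $q'\notin G$, the function $f_{q'}$ has no local minimizer in $B$. So $\mu(t)$ is attained at a point $y_t$ with $\|y_t-x\|=t$. By Step 3, we can select one of the above values of $t$ with $y_t\notin\Sigma$. As $f_{q'}\ge\mu(\|\cdot-x\|)$ with equality at $y_t$, we have

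$$q'':=q'+\mu'(t)(y_t-x)/t\in\widehat\partial f(y_t).$$

Step 4 gives $\operatorname{ind}(q'')=W_0$. Finally, $\|q''-q\|<2c$, and so $\operatorname{ind}(q)=W_0$ by (3.1). Upper subgradients are treated in the same way, with maxima in place of minima. This proves (i).

To prove (ii), suppose that $K$ is such a subset. It has positive distance from the closed set $K':=\operatorname{cl}R(f;U)\setminus K$. Take a fine square grid and the union of the closed squares that meet $K$. Its oriented boundary is a finite sum of loops missing $K\cup K'$, whose winding numbers add up to $1$ on $K$ and to $0$ on $K'$. This contradicts (i). $\square$

Neither the closure nor the compactness can be omitted from (ii). The Lipschitzian function $x_1x_2+x_2\sin\log|x_2|$ on the unit disc has no lower or upper Fréchet subgradients on the line $x_2=0$. Its set $R$ is therefore split by the line $p_1=0$. For the continuous function $(1+x_1)\sqrt{\max\{x_2,0\}}$ on $B_{1/2}(0)$, the set $\operatorname{cl}R$ splits into two unbounded parts, lying in $\{p_1=0\}$ and $\{p_1p_2\ge1/4\}$.

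**Theorem 3.2 (two-dimensional projections in Asplund spaces).** *Let $X$ be Asplund and let $\varphi$ be Lipschitzian around $\bar x$. Then $H^*\partial^0\varphi(\bar x)$ is a continuum for every linear operator $H\colon\mathbb R^2\to X$. In particular, $\partial^0\varphi(\bar x)$ is connected if $\dim X\le2$.*

**Proof.** Theorem 3.1(ii) verifies the hypothesis of Lemma 2.2. If $\dim X\le2$, take $H$ surjective. $\square$

Subdifferential criteria for Lipschitz continuity usually involve singular subgradients. In the plane, the basic lower and upper subgradients suffice.

**Corollary 3.3 (Lipschitz continuity and strict differentiability in the plane).** *Let $\varphi$ be continuous around $\bar x\in\mathbb R^2$. Then $\varphi$ is Lipschitzian around $\bar x$ if and only if $\partial^0\varphi(\bar x)$ is nonempty and bounded. It is strictly differentiable at $\bar x$ if and only if $\partial^0\varphi(\bar x)$ is a singleton.*

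**Proof.** Both conditions are clearly necessary. Suppose that $\emptyset\ne\partial^0\varphi(\bar x)\subset B_M(0)$. By (2.1) and compactness, $\operatorname{cl}R(\varphi;B_r(\bar x))$ misses the circle $M\mathbb S$ for some $r>0$. Theorem 3.1(ii) then places this set inside $B_M(0)$. A continuous function with uniformly bounded Fréchet subgradients near $\bar x$ is Lipschitzian around $\bar x$ [10, Theorem 3.52]. A Lipschitzian function with a single basic subgradient at $\bar x$ is strictly differentiable there [12, Theorem 9.18]. $\square$

## 4 Connectedness under One-Sided Differentiability

In higher dimensions we obtain connectedness by limiting the size of the set

$$\Xi(f):=\{x\mid\widehat\partial f(x)=\widehat\partial^+f(x)=\emptyset\}.$$

We first show that an isolated part of the set of subgradients cannot come from a null set of points.

**Lemma 4.1 (isolated parts contain gradients).** *Let $f$ be Lipschitzian on an open set $U\subset\mathbb R^n$, and let $K$ be a nonempty, compact, relatively open subset of $\operatorname{cl}R(f;U)$. Then $\nabla f(x)\in K$ on a set of positive Lebesgue measure.*

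**Proof.** Suppose not. Choose $\eta>0$ so that every point of $\operatorname{cl}R(f;U)$ within distance $\eta$ of $K$ belongs to $K$. Put $m:=\max_{p\in K}\|p\|$ and take $q\in K\cap R(f;U)$ with $\|q\|^2\ge m^2-\eta^2/2$. Changing signs if necessary, we have $q\in\widehat\partial f(u)$ for some $u\in U$.

Fix $\sigma\in(0,\eta)$ with $\sigma\|q\|<\eta^2/4$. Let $D\subset U$ be a closed ball centered at $u$ on which $f_q\ge f_q(u)-\sigma\|\cdot-u\|$. The Lipschitzian function

$$g(x):=\min_{y\in D}\{f_q(y)+\eta\|x-y\|\}$$

satisfies $g(u)=f_q(u)$ and

$$g(x)\ge g(u)-\sigma\|x-u\|. \tag{4.1}$$

Every minimizer $y$ obeys $(\eta-\sigma)\|y-u\|\le2\eta\|x-u\|$, so it is interior to $D$ when $x$ is near $u$.

At almost every such $x$, both $f$ and $g$ are differentiable and $\nabla f(x)\notin K$. Then $\|\nabla f_q(x)\|>\eta$, which forces $y\ne x$. It follows that $\nabla g(x)=\eta(x-y)/\|x-y\|$, and the Fermat rule gives $q+\nabla g(x)\in\widehat\partial f(y)$. By the choice of $\eta$, this vector lies in $K$. Thus

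$$\|q\|^2+2\langle q,\nabla g(x)\rangle+\eta^2\le m^2,$$

and so $\langle q,\nabla g\rangle\le-\eta^2/4$ almost everywhere near $u$. Fubini's theorem and continuity yield $g(u+sq)\le g(u)-s\eta^2/4$ for small $s>0$, contrary to (4.1). $\square$

**Theorem 4.2 (Darboux property with a small exceptional set).** *Let $f$ be Lipschitzian on a connected open set $U\subset\mathbb R^n$. Suppose that $\Xi(f)$ is covered by countably many relatively closed sets $Z_j\subset U$ with $\mathcal H^{n-1}(Z_j)=0$. Then $\operatorname{cl}R(f;U)$ is connected.*

**Proof.** Suppose that $\operatorname{cl}R(f;U)=K_1\cup K_2$, where $K_1$ and $K_2$ are nonempty compact sets at distance $5\varepsilon>0$. Let $U_i$ be the union of all open balls $B\subset U$ with $R(f;B)\subset K_i$. These two open sets are disjoint and neither equals $U$. Hence the relatively closed set $F:=U\setminus(U_1\cup U_2)$ is nonempty.

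The set $U$ is covered by the $Z_j$ together with the relatively closed sets

$$\big\{x\in U\ \big|\ \pm[f_p(z)-f_p(x)]\ge-\varepsilon\|z-x\|\ \text{ for all }z\in U\cap B_{1/k}(x)\big\}, \tag{4.2}$$

where $p\in\mathbb Q^n$ and $k\in\mathbb N$. By Baire's theorem, there is an open ball $B\subset U$ centered at some $x_0\in F$ such that $F\cap B$ lies in one member of this cover.

Suppose first that $F\cap B\subset Z_j$. A relatively closed $\mathcal H^{n-1}$-null set does not disconnect a ball. So $B\setminus F$ lies in one of the sets $U_i$, say $U_1$. Then $\nabla f\in K_1$ almost everywhere in $B$, and Lemma 4.1 gives $R(f;B)\subset K_1$. This contradicts $x_0\in F$.

Thus $F\cap B$ lies in a set (4.2). After a possible change of sign, $p\in\widehat\partial_\varepsilon f(y)$ for all $y\in F\cap B$. By Lemma 2.1 we may assume that $\operatorname{dist}(p;K_1)\le\varepsilon$. The same lemma and the convexity of $\widehat\partial_{2\varepsilon}f(y)$ imply

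$$\widehat\partial_{2\varepsilon}f(y)\subset K_1+2\varepsilon\mathbb B\quad\text{for all }y\in F\cap B. \tag{4.3}$$

Any upper Fréchet subgradient at such a point $y$ is within $\varepsilon$ of $p$. Hence all lower and upper Fréchet subgradients at points of $F\cap B$ lie in $K_1$.

Since $x_0\notin U_1$, there are points arbitrarily close to $x_0$ with a subgradient in $K_2$, and they must belong to $U_2$. Take one sufficiently close to $x_0$, and let $B'$ be the largest open ball centered there that misses $F$. Then $B'\subset U_2$, and the boundary of $B'$ contains a point $y\in F\cap B$. Let $e$ be the inner unit normal to $B'$ at $y$.

Let $s\ge0$ be the largest number for which $q:=p+se$ belongs to the compact set $\widehat\partial_{2\varepsilon}f(y)$. By maximality, there are $\tau_k\downarrow0$ and unit vectors $v_k\to v$ with

$$\tau_k^{-1}[f_q(y+\tau_kv_k)-f_q(y)]\to-2\varepsilon.$$

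Along a subsequence, the functions $g_k(z):=\tau_k^{-1}[f(y+\tau_kz)-f(y)]$ converge locally uniformly to a function $h$. It satisfies

$$h(z)\ge\langle p,z\rangle-\varepsilon\|z\|,\qquad h(z)\ge\langle q,z\rangle-2\varepsilon\|z\|,\qquad h(v)=\langle q,v\rangle-2\varepsilon.$$

The first and third relations give $s\langle e,v\rangle\ge\varepsilon$, so $\langle e,v\rangle>0$. The second and third give $q\in\widehat\partial_{2\varepsilon}h(v)$.

Lemma 2.1 now provides $z_k\to v$ and $q_k\in\widehat\partial f(y+\tau_kz_k)$ with $\limsup\|q_k-q\|\le2\varepsilon$. For large $k$ the points $y+\tau_kz_k$ lie in $B'$, and so $q_k\in K_2$. Together with (4.3), this yields $\operatorname{dist}(K_1;K_2)\le4\varepsilon$, a contradiction. $\square$

Unlike Malý's theorem, Theorem 4.2 requires Lipschitz continuity and concerns the closure of the range. By (2.1), the closure is what matters for basic subgradients.

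**Theorem 4.3 (connectedness in all dimensions).** *Let $X$ be Asplund and let $\varphi$ be Lipschitzian around $\bar x$. Suppose that each $x$ near $\bar x$ has at least one of the following properties:*

(a) $\widehat\partial^+\varphi(x)\ne\emptyset$;

(b) $\widehat\partial\varphi(x)\ne\emptyset$;

(c) *the one-sided derivative $\varphi'(x;v)$ exists for every $v\in X$.*

*Then $H^*\partial^0\varphi(\bar x)$ is a continuum for every $n$ and every linear operator $H\colon\mathbb R^n\to X$. In particular, $\partial^0\varphi(\bar x)$ is connected if $\dim X<\infty$.*

**Proof.** The hypothesis passes to the slices $f=\varphi(x+H\,\cdot)$ on small balls $U\subset\mathbb R^n$. By Lemma 2.2, it suffices to verify the covering assumption of Theorem 4.2 for each slice. We use the standard stratification by symmetries of the tangent function.

At a point $u\in\Xi(f)$ the derivative $h:=f'(u;\cdot)$ exists. It is Lipschitzian and positively homogeneous, and $f(u+v)=f(u)+h(v)+o(\|v\|)$. The set

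$$L:=\{v\mid h(v+z)=h(v)+h(z)\text{ for all }z\}$$

is a subspace on which $h$ is linear. If $\operatorname{codim}L\le1$, then $h$ is convex or concave, which contradicts $u\in\Xi(f)$. Hence there is a two-dimensional subspace $E$ with $E\cap L=\{0\}$.

By compactness, there is $\varepsilon=\varepsilon(h)>0$ such that every unit vector $v$ with $\operatorname{dist}(v;E)\le\varepsilon$ admits a vector $z$ satisfying

$$\|z\|\le1/\varepsilon,\qquad|h(v+z)-h(v)-h(z)|>2\varepsilon(1+\|z\|). \tag{4.4}$$

Consider the relatively closed sets

$$Z(h,k):=\big\{a\in U\ \big|\ |f(b)-f(a)-h(b-a)|\le\varepsilon\|b-a\|\ \text{ for all }b\in U\cap B_{1/k}(a)\big\}.$$

Let $a$ and $a+sv$ be two points of $Z(h,k)$ in a sufficiently small ball, with $s>0$ and $\|v\|=1$. Apply the defining estimate to the three pairs formed from $a$, $a+sv$, and $a+s(v+z)$. This shows that no $z$ satisfies (4.4), and so $\operatorname{dist}(v;E)>\varepsilon$. The projection onto $E^\perp$ is therefore locally bi-Lipschitzian on $Z(h,k)$, and $\mathcal H^{n-1}(Z(h,k))=0$.

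Finally, the space of continuous functions on the unit sphere is separable. So countably many of the open balls with centers $h$ and radii $\varepsilon(h)$ cover all the derivatives $f'(u;\cdot)$ with $u\in\Xi(f)$. The corresponding sets $Z(h,k)$, $k\in\mathbb N$, cover $\Xi(f)$. $\square$

## 5 Prescribed Gaps in Dimension Three and Higher

Throughout this section $n\ge3$ and

$$Q:=\{v\in\mathbb R^n\mid v_1\ge1,\ \|v\|_1\le12\}.$$

We construct a function that is flat on certain open sets and has definite rates of ascent and descent at all other points, including the boundary points of the flat sets. It is obtained by cutting a branching system of thin channels into a slope. The third dimension leaves room to climb between the channels.

**Lemma 5.1 (flat regions without intermediate slopes).** *There are nonempty open sets $V_j\subset B_{2^{-j-2}}(2^{-j}e_1)$, $j\ge1$, and a Lipschitzian function $\omega\colon\mathbb R^n\to\mathbb R$ vanishing on $V:=\bigcup_jV_j$ with the following property. For every $x\notin V$ and all sufficiently small $s>0$ there are $v,v'\in Q$ such that*

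$$\omega(x+sv)\le\omega(x)-s,\qquad\omega(x-sv')\ge\omega(x)+s. \tag{5.1}$$

*Moreover, $\omega(se_3)=-|s|$ for all $s\in\mathbb R$.*

**Proof.** *Step 1: a moving planar set.* We define closed sets $L_t\subset\mathbb R^2$ for $t\ge0$. For $1\le t\le2$, the set $L_t$ consists of the axis $\mathbb R\times\{0\}$ and of particles that start at the points $(i,j)\in\mathbb Z^2$ with $j\ne0$. The particles move at speed $3$ in three consecutive stages, each of duration $1/3$:

1. Those at $(i,j)$ with $i+j$ odd move to $(i+1,j)$.
2. Those now at $(i,j)$ with both $i$ and $j$ odd move to $(i,j+\operatorname{sign}j)$.
3. Those now at $(i,j)$ with $i$ odd move to $(i+1,j)$.

In each stage the other particles stay at rest. At the end $L_2=2L_1$, so we can extend the definition by $L_{2t}=2L_t$ for $t>0$. Put $L_0:=\mathbb R^2$. With respect to $\|\cdot\|_1$, these sets have two properties:

(A) The Hausdorff distance between $L_t$ and $L_{t'}$ is at most $3|t-t'|$.

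(B) Points of $L_t$ with different second coordinates are at least $t/2$ apart.

For $t,t'>0$, property (A) expresses the speed bound. For $t'=0$, it follows from the inclusion $2^{k+1}\mathbb Z^2\subset L_t$ when $2^k\le t\le2^{k+1}$.

For (B), it suffices to check that the distance is at least $1$ when $1\le t\le2$. In stages 1 and 3, all second coordinates are integers. In stage 2, the particles have integer first coordinates, distinct positions in one column are at least $2$ apart, and all particles are at least $1$ away from the axis.

Let $d(\xi,t)$ be the $\|\cdot\|_1$-distance from $\xi\in\mathbb R^2$ to $L_t$. By (A),

$$|d(\xi,t)-d(\xi',t')|\le\|\xi-\xi'\|_1+3|t-t'|. \tag{5.2}$$

We claim that for every $\xi$, $t>0$, and $\ell\ge0$ there is $\beta\in[-\ell,\ell]$ with

$$d(\xi+(0,\beta),t)\ge\min\{t/5,\ d(\xi,t)+\ell\}. \tag{5.3}$$

This is trivial if $d(\xi,t)\ge t/5$. Otherwise, let $a$ be a nearest point of $L_t$, and move the second coordinate of $\xi$ away from $a_2$ by the amount $\min\{\ell,\ t/5-d(\xi,t)\}$. The distance to every point with second coordinate $a_2$ increases by this amount. The new point is within $t/5$ of $a$, so by (B) all other points of $L_t$ are at distance at least $t/2-t/5>t/5$ from it. This proves (5.3).

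*Step 2: the function.* Define the Lipschitzian function

$$w(\xi,t):=\begin{cases}\min\{t,\ 10\,d(\xi,t)-t\}&\text{if }t\ge0,\\0&\text{if }t\le0.\end{cases}$$

Let $\rho(s):=\inf_{j\ge1}\big(|s-2^{-j}|-2^{-j-2}\big)$. This function is $1$-Lipschitzian and $\rho(0)=0$. It is negative exactly on the disjoint intervals $I_j:=(\frac34 2^{-j},\frac54 2^{-j})$. Put

$$\tau(x):=\frac{\rho(x_1)+|x_2|}{10}+\sum_{i=3}^n|x_i|,\qquad\xi(x):=(x_1-4\tau(x),\,x_2),\qquad\omega(x):=w(\xi(x),\tau(x)).$$

The sets $V_j:=\{x\mid\tau(x)<0,\ x_1\in I_j\}$ are nonempty, open, and contained in the stated balls. Their union is $V=\{\tau<0\}$, where $\omega$ vanishes. Since every $L_t$ contains the axis, $\omega(se_3)=-|s|$.

*Step 3: ascent and descent.* Fix $x\notin V$ and write $t=\tau(x)\ge0$, $\xi=\xi(x)$, and $d=d(\xi,t)$. If $|\alpha|+|\beta|\le10s$, then adding $(\alpha,\beta)$ to $(x_1,x_2)$ changes $\tau$ by at most $s$. Afterwards we can increase $|x_3|$ by an amount in $[0,2s]$ to reach a point $\tilde x$ with

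$$\tilde x_1=x_1+\alpha,\qquad\tau(\tilde x)=t+s,\qquad\xi(\tilde x)=\xi+(\alpha-4s,\beta),\qquad\|\tilde x-x\|_1\le12s. \tag{5.4}$$

For ascent, take $\alpha=-s$. By (5.2), we have $d(\xi-(5s,0),t+s)\ge d-8s$. Apply (5.3) at $(\xi-(5s,0),t+s)$ with $\ell=9s$ to choose $\beta$. The point (5.4) then satisfies $d(\xi(\tilde x),t+s)\ge\min\{(t+s)/5,\ d+s\}$. Hence

$$\omega(\tilde x)\ge\min\{t+s,\ 10d-t+9s\}\ge\omega(x)+s,$$

and $v':=(x-\tilde x)/s$ belongs to $Q$.

For descent, suppose first that $d\le t/5$, so that $\omega(x)=10d-t$. By (A), there is $\zeta\in\mathbb R^2$ with $\|\zeta\|_1\le3s$ and $d(\xi+\zeta,t+s)\le d$. Use (5.4) with $\alpha=4s+\zeta_1\ge s$ and $\beta=\zeta_2$. This gives $\omega(\tilde x)\le10d-t-s$.

If $d>t/5$, then $\omega(x)=t>0$ and $x_2\ne0$. For small $s$, obtain $\tilde x$ by increasing $x_1$ by $s$ and decreasing $|x_2|$ by $11s$. Then $0<\tau(\tilde x)\le t-s$, and so $\omega(\tilde x)\le t-s$.

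In both cases $v:=(\tilde x-x)/s$ belongs to $Q$, and (5.1) follows. $\square$

**Theorem 5.2 (arbitrary compact sets as isolated parts).** *Let $n\ge3$, let $P\subset\mathbb R^n$ be a closed convex set containing no line, and let $K\subset P$ be nonempty and compact. Then there is a Lipschitzian function $\varphi\colon\mathbb R^n\to\mathbb R$ such that*

$$\partial\varphi(0)\cap P=\partial^+\varphi(0)\cap P=K,$$

*while $\partial^0\varphi(0)\setminus P$ is compact and contains an element of $\widehat\partial^+\varphi(0)$. In particular, $\partial^0\varphi(0)$ is disconnected.*

**Proof.** Consider the disjoint closed sets

$$P_0:=\Big\{p\ \Big|\ \min_{v\in Q}\langle p,v\rangle\ge0\Big\},\qquad P_1:=\Big\{p\ \Big|\ \min_{v\in Q}\langle p,v\rangle\le-1\Big\}.$$

Since $P$ contains no line, there are $n$ independent linear functionals bounded below on it. Thus an invertible affine map takes $P$ into $\mathbb R^n_+$. The convex cone $P_0$ has $e_1$ in its interior, so an invertible linear map takes $\mathbb R^n_+$ into $P_0$. Replacing $\varphi$ by $\varphi(A\,\cdot)+\langle b,\cdot\rangle$ with $A$ invertible transforms all the subdifferentials at $0$ by $p\mapsto A^*p+b$. We may therefore assume that $P\subset P_0$.

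Choose a sequence $p_j\in K$ having every point of $K$ as a cluster point. Put $C:=2(1+\max_{p\in K}\|p\|)$ and define

$$g(x):=\langle p_j,x\rangle-C2^{-j}\quad\text{for }x\in V_j.$$

On $V_j$ we have $g(x)<-x_1$ and $|g(x)|\le2C2^{-j}$. Since $\operatorname{dist}(V_i;V_j)\ge2^{-i-3}$ for $i<j$, the function $g$ is Lipschitzian on $V$. Extend it to an $\ell$-Lipschitzian function on $\mathbb R^n$, so that $g(0)=0$ by continuity. Set

$$\varphi(x):=\min\{g(x)+(12\ell+1)\omega(x),\ -x_1\}.$$

On $V_j$ this function is affine with gradient $p_j$.

At a point $x\notin V$, both functions under the minimum satisfy (5.1) with the same $v$ and $v'$ as $\omega$. Hence so does $\varphi$. Let $s\downarrow0$ and use the compactness of $Q$. The first inequality in (5.1) gives $\widehat\partial\varphi(x)\subset P_1$, and the second gives $\widehat\partial^+\varphi(x)\subset P_1$. Consequently,

$$K\subset\partial\varphi(0)\cap\partial^+\varphi(0),\qquad\partial^0\varphi(0)\subset K\cup P_1.$$

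Finally, $\varphi(0)=0$ and $\varphi(x)\le-x_1$, so $-e_1\in\widehat\partial^+\varphi(0)\cap P_1$. $\square$

For instance, a Lipschitzian function on $\mathbb R^3$ can have a prescribed Cantor set as the part of both basic subdifferentials lying in a given ball.

The construction also shows that, for $n\ge3$, zero measure in Theorem 4.2 cannot be relaxed to finite measure. Indeed, $\omega$ is locally affine outside a countable union of hyperplanes, while $\operatorname{cl}R(\omega;\mathbb R^n)$ consists of the origin and a nonempty subset of $P_1$.

## 6 Applications to Optimality Conditions

We return to problem (1.1) with a closed convex set $\Omega\subset\mathbb R^n$ and $\bar x\in\Omega$. Put

$$P:=-N(\bar x;\Omega)=\{p\mid\langle p,x-\bar x\rangle\ge0\text{ for all }x\in\Omega\}.$$

We say that the lower condition (1.2) holds *nondegenerately* if

$$\partial\varphi(\bar x)\cap P\ne\emptyset\qquad\text{and}\qquad\partial^0\varphi(\bar x)\cap\operatorname{bd}P=\emptyset. \tag{6.1}$$

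This is possible only when $\operatorname{int}P\ne\emptyset$. For a smooth cost it reduces to the classical sufficient condition $-\nabla\varphi(\bar x)\in\operatorname{int}N(\bar x;\Omega)$. The example from [9] in Section 1 violates the second part of (6.1). The next theorem shows that this is unavoidable in dimensions one and two.

**Theorem 6.1 (when the lower condition implies the upper one).** *Let $\Omega\subset\mathbb R^n$ be closed and convex, and let $\bar x\in\Omega$.*

(i) *Let $\varphi$ be Lipschitzian around $\bar x$ and satisfy (6.1). Suppose that either $\dim\Omega\le2$ or $\varphi$ satisfies the assumptions of Theorem 4.3. Then $\partial^0\varphi(\bar x)\subset\operatorname{int}P$. In particular, (1.3) holds, and there is $\kappa>0$ such that*

$$\varphi(x)\ge\varphi(\bar x)+\kappa\|x-\bar x\|\quad\text{for all }x\in\Omega\text{ near }\bar x.$$

(ii) *If $\dim\Omega\ge3$ and $\operatorname{int}P\ne\emptyset$, then some Lipschitzian function $\varphi$ satisfies (6.1) and violates (1.3). For this function, $\bar x$ is not a local solution to (1.1).*

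**Proof.** To prove (i), choose a linear operator $H$ whose range contains $\Omega-\bar x$. Take its domain to be $\mathbb R^2$ in the first case, and take the identity in the second. By Theorem 3.2 or 4.3, the set $H^*\partial^0\varphi(\bar x)$ is connected.

By (6.1), the sets $\partial^0\varphi(\bar x)\cap P$ and $\partial^0\varphi(\bar x)\setminus P$ are compact, and the first is nonempty. Their images under $H^*$ are disjoint because $P+\ker H^*=P$. Hence the second set is empty, and $\partial^0\varphi(\bar x)\subset\operatorname{int}P$.

The multifunction $\partial^0\varphi$ is locally bounded and has closed graph near $\bar x$. So there is $\kappa>0$ with $\partial^0\varphi(y)+\kappa\mathbb B\subset P$ for all $y$ near $\bar x$. For $x\in\Omega$ near $\bar x$, the mean value theorem [12, Theorem 10.48] gives $y\in[\bar x,x]$ and $p\in\partial^0\varphi(y)$ such that

$$\varphi(x)-\varphi(\bar x)=\langle p,x-\bar x\rangle\ge\kappa\|x-\bar x\|.$$

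To prove (ii), assume that $\bar x=0$ and let $E:=\operatorname{span}\Omega$. Then $P=P_E+E^\perp$, where $P_E:=P\cap E$ is a closed convex cone that contains no line and has an interior point $p$ relative to $E$. Apply Theorem 5.2 in $E$ to $P_E$ and $K=\{p\}$. Let $\varphi$ be the composition of the resulting function with the orthogonal projection onto $E$, which does not change the subdifferentials at $0$. Then (6.1) holds, while $\widehat\partial^+\varphi(0)\not\subset P$. Since (1.3) is necessary for local optimality [9, Theorem 3.1(i)], the origin is not a local solution. $\square$

Our last example shows that Corollary 3.3 also fails beyond the plane, with consequences for the lower optimality condition itself.

**Example 6.2 (a single basic subgradient without Lipschitz continuity).** Let $n\ge3$ and consider the continuous function

$$\psi(x):=x_3-\sqrt[3]{\omega(x)}.$$

Its gradient on $V$ is $e_3$. At a point $x\notin V$, inequalities (5.1) show that every lower or upper Fréchet subgradient of $\sqrt[3]{\omega}$ has norm at least $|\omega(x)|^{-2/3}/36$, and that there are none if $\omega(x)=0$. Since $\omega(x)\to0$ as $x\to0$, we get

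$$\partial\psi(0)=\partial^+\psi(0)=\{e_3\}.$$

However, $\psi(se_3)=s+|s|^{1/3}$. Thus $\psi$ is not Lipschitzian around the origin. The origin is a local minimizer of $\psi$ on the line $\Omega=\mathbb Re_3$, and yet (1.2) fails there.

In the plane, Corollary 3.3 makes the qualification condition on singular subgradients in [9, Theorem 3.1(ii)] automatic for a continuous cost with $\partial^0\varphi(\bar x)$ nonempty and bounded. In three dimensions that condition cannot be omitted even when $\partial^0\varphi(\bar x)$ is a singleton.

## References

[1] Borwein, D., Borwein, J. M. and Wang, X.: Approximate subgradients and coderivatives in $\mathbb R^n$, *Set-Valued Anal.* **4** (1996), 375–398.

[2] Daniilidis, A., Deville, R. and Tapia-García, S.: All convex bodies are in the subdifferential of some everywhere differentiable locally Lipschitz function, arXiv:2405.09206 (2024).

[3] De Silva, D. and Savin, O.: Minimizers of convex functionals arising in random surfaces, *Duke Math. J.* **151** (2010), 487–532.

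[4] Faraco, D. and Székelyhidi, L., Jr.: Tartar's conjecture and localization of the quasiconvex hull in $\mathbb R^{2\times2}$, *Acta Math.* **200** (2008), 279–305.

[5] Kirchheim, B. and Székelyhidi, L., Jr.: On the gradient set of Lipschitz maps, *J. Reine Angew. Math.* **625** (2008), 215–229.

[6] Lacombe, T. and Lamy, X.: On $C^1$ regularity for degenerate elliptic equations in the plane, arXiv:2407.00775 (2024).

[7] Malý, J.: The Darboux property for gradients, *Real Anal. Exchange* **22** (1996/97), 167–173.

[8] Moore, R. L.: Concerning triods in the plane and the junction points of plane continua, *Proc. Nat. Acad. Sci. U.S.A.* **14** (1928), 85–88.

[9] Mordukhovich, B. S.: Necessary conditions in nonsmooth minimization via lower and upper subgradients, Research Report No. 16 (2003), Dept. of Math., Wayne State University; *Set-Valued Anal.* **12** (2004), 163–193.

[10] Mordukhovich, B. S.: *Variational Analysis and Generalized Differentiation I: Basic Theory*, Springer, Berlin, 2006.

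[11] Randrianantoanina, B.: On the structure of level sets of uniform and Lipschitz quotient mappings from $\mathbb R^n$ to $\mathbb R$, *Geom. Funct. Anal.* **13** (2003), 1329–1358.

[12] Rockafellar, R. T. and Wets, R. J-B.: *Variational Analysis*, Springer, Berlin, 1998.

[13] Tran, H. V. and Yu, Y.: Pathological viscosity solutions of Hamilton–Jacobi equations, arXiv:2610.05736 (2026).
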